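# Infinite horizon control of semilinear parabolic equations without control cost: clamped plate decay rates and finite time extinction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A semilinear parabolic equation is steered toward a linearly stable equilibrium over an infinite horizon. The cost is the squared $L^2$ norm of the state. The control acts on a measurable set $\omega$ and is confined at each time to a fixed ball of $L^2(\omega)$. We ask whether the optimal control ever switches off. If $\omega$ misses a ball, the finite exponential decay rates of optimal states are exactly the frequencies of a plate clamped on $\omega$. For an open dense set of small initial data, the rate is the lowest frequency, the constraint is active for a fraction of time tending to one, and no square integrable optimal control exists. If instead $\omega$ satisfies a Dini type thickness condition, every optimal state vanishes in finite time. For the linear equation and a class of control sets that thin out at one point, this condition is also necessary.

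## 1 Introduction

We consider the problem

$$
\text{(P)}\qquad \inf_{u\in U_{ad}}J(u)=\frac12\int_0^\infty\!\!\int_\Omega y_u^2\,dx\,dt,
$$

where $U_{ad}=U_b\cap L^2(\omega\times(0,\infty))$,

$$
U_b=\{u\in L^\infty(0,\infty;L^2(\omega)):\ \|u(t)\|_{L^2(\omega)}\le\gamma\ \text{ for a.a. }t\},\qquad 0<\gamma<\infty,
$$

and $y_u$ solves

$$
\begin{cases}\partial_ty-\Delta y+ay+f(x,y)=u\chi_\omega&\text{in }Q=\Omega\times(0,\infty),\\ \partial_ny=0\ \text{ on }\partial\Omega\times(0,\infty),\qquad y(0)=y_0&\text{in }\Omega.\end{cases}\tag{1.1}
$$

The domain $\Omega\subset\mathbb R^n$, $n\le3$, is bounded and Lipschitz. The set $\omega\subset\Omega$ has positive measure, $a,y_0\in L^\infty(\Omega)$, and $0\le a\not\equiv0$. The Carathéodory function $f$ is of class $C^2$ in $y$. For some $M_f>0$, $\delta_f\in[0,1)$ and all $M>0$ it satisfies

$$
f(x,0)=0,\qquad f_y(x,y)\ge0\ \text{ and }\ f(x,y)y\ge0\quad\text{if }|y|\ge M_f,\tag{1.2}
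$$

$$
|f_y(x,y)|+|f_{yy}(x,y)|\le C_M\quad\text{if }|y|\le M,\qquad f_y(x,0)\ge-\delta_fa(x).\tag{1.3}
$$

We call $y_0$ *feasible* if $J(u)<\infty$ for some $u\in U_b$. Minimization of $J$ over $U_b$ is called problem (P$_b$).

Problem (P) is the autonomous case, with zero target and source, of the norm constrained problem of Casas and Kunisch [4], except that the Tikhonov term $\frac\nu2\|u\|^2_{L^2}$ has been removed. On a finite horizon, the constraint makes that term unnecessary for existence. On an infinite horizon, (P$_b$) still has solutions, but they satisfy $\|u(t)\|_{L^2(\omega)}\in\{0,\gamma\}$ a.e. So (P) is solvable only if an optimal control is switched off outside a time set of finite measure. *Does this happen, and if not, how fast does the optimal state decay?*

Null controllability of the heat equation [8] suggests that a control which costs nothing will bring the state to rest. The answer turns out to depend on the geometry of $\omega$.

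Let $A$ be the Neumann realization of $-\Delta+a+f_y(\cdot,0)$ in $H=L^2(\Omega)$. It is positive definite by (1.3). Set

$$
V=\{\phi\in D(A):\phi=0\text{ a.e. in }\omega\},
$$

and let $H_0$ be the closure of $V$ in $H$. Let $S$ be the positive self-adjoint operator in $H_0$ with $D(S)=V$ and $\|S\phi\|_H=\|A\phi\|_H$. It has compact resolvent, and we denote its distinct eigenvalues by $\mu_1<\mu_2<\cdots$. Thus

$$
Se=\mu e\iff e\in V\ \text{ and }\ \int_\Omega Ae\,A\phi\,dx=\mu^2\int_\Omega e\,\phi\,dx\quad\forall\phi\in V.\tag{1.4}
$$

If $\Omega\setminus\omega$ is a smooth subdomain $G\Subset\Omega$, then $V=H^2_0(G)$, and the $\mu_j$ are the frequencies of a clamped plate. There are infinitely many $\mu_j$ if $\omega$ *misses a ball*, that is, if $|\omega\cap B|=0$ for some ball $B\subset\Omega$. Otherwise $V=\{0\}$, because functions in $D(A)$ are continuous.

We prove the following.

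1. Every optimal state of (P$_b$) has a decay exponent in $\{\mu_j\}\cup\{\infty\}$. If the exponent is finite, then $T^{-1}\int_0^T\|u\|^2_{L^2(\omega)}dt\to\gamma^2$ (Theorem 4.2).

2. Suppose that $\omega$ misses a ball. Near $y_0=0$, the data with exponent larger than $\mu_j$ form a Lipschitz graph of finite positive codimension, and each $\mu_j$ occurs. Hence (P) has no solution for an open dense set of small data (Theorem 4.3 and Corollary 4.4).

3. Let $m(r)=\inf_{x\in\Omega}|\omega\cap B_r(x)|$. If
$$
\int_0^1 r\,|\log m(r)|\,dr<\infty,\tag{1.5}
$$
then for every feasible $y_0$ all optimal states vanish in finite time, and long finite horizons solve (P) exactly (Theorem 5.1 and Corollary 5.2). If $f=0$ and $\omega$ thins out at one point in the sense of (5.2), then (1.5) is also necessary for (P) to be solvable for all $y_0$ (Theorem 5.3).

**Remark 1.1.** The density statement in item 2 is local. We do not decide whether a nonzero datum can have infinite exponent when $\omega$ misses a ball. Necessity of (1.5) is not claimed for arbitrary sets, and box constraints are not treated.

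The closest earlier work is by Casas and Jork [3], who remove the Tikhonov term from [4] and obtain second order conditions and finite horizon estimates. They assume a time dependent radius $\gamma\in L^1(0,\infty)\cap L^\infty(0,\infty)$, which forces the controls to fade. Item 2 shows that existence fails for a constant radius. Second order conditions without Tikhonov term, under mixed constraints, are given in [11]. Exponential turnpike estimates with a control cost can be found in [17], and finite time arrival is produced in [10] by nonsmooth tracking terms. In finite dimensions, (P) is a relative of Fuller's problem [18]. For chattering in a parabolic problem, see [5].

The operator $S$ is suggested by cheap control theory [13, 14]. For $f=0$, $\nu>0$ and no constraint, the adjoint state solves $\varphi''=(A^2+\nu^{-1}\chi_\omega)\varphi$, and (1.4) is the formal limit as $\nu\to0$. Our main task is to show that this linear limit governs the bang-bang system, and even differences of its solutions. The key is Lemma 3.2: averaged over time, the curvature of the ball acts on such differences as a clamping condition.

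The three-interval argument of Lemma 4.1 follows an idea of Simon [16]. Condition (1.5) and the proof of Theorem 5.1 are modelled on the extinction theory for heat equations with degenerate absorption, due to Kondratiev and Véron [12] and to Belaud and Shishkov [1, 2].

Section 2 contains existence and first order conditions. Section 3 linearizes the optimality system at the equilibrium. Decay rates are determined in Section 4, and extinction is studied in Section 5. Two auxiliary estimates are proved in the Appendix.

## 2 Existence and first order optimality conditions

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$, with a subscript $Q$ for those of $L^2(Q)$. The norms of $L^2(\omega)$ and $L^\infty(\Omega)$ are $|\cdot|_\omega$ and $\|\cdot\|_\infty$. Controls are extended by zero outside $\omega$. With $F(y)=f(\cdot,y)-f_y(\cdot,0)y$, the state equation reads $y'+Ay+F(y)=u$.

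Let $L\zeta=-\zeta'+A\zeta$ and $X=L^2(0,\infty;D(A))\cap H^1(0,\infty;H)$, with norm

$$
\|\zeta\|_X^2=\|L\zeta\|_Q^2=\|\zeta'\|_Q^2+\|A\zeta\|_Q^2+\|A^{1/2}\zeta(0)\|^2.\tag{2.1}
$$

The restriction map from $X$ to $C([0,T];H)$ is compact for $T<\infty$.

**Theorem 2.1.** *If $y_0$ is feasible, then* (P$_b$) *has a solution and $\inf\mathrm{(P)}=\min(\mathrm P_b)$. Hence the solutions of* (P) *are the square integrable solutions of* (P$_b$). *Small data are feasible, with $\min(\mathrm P_b)\le C\|y_0\|_\infty^2$.*

*Proof.* By Lemma A.1, the states of a minimizing sequence are bounded in $L^\infty(Q)$. They are therefore relatively compact in $L^2(\Omega\times(0,T))$ for every $T$. Weak* compactness of $U_b$ and Fatou's lemma give a solution $u$. By (A.2), $\|y_u(t)\|_\infty\to0$. Then (A.3) gives $J(u\chi_{(0,T)})\to J(u)$ as $T\to\infty$. The last assertion also follows from (A.3). ∎

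**Theorem 2.2.** *Let $u$ solve* (P$_b$) *with $J(u)<\infty$, and let $y=y_u$. There is $\varphi\in X\cap L^\infty(Q)$ such that*

$$
L\varphi+F'(y)\varphi=y,\qquad (u(t),\varphi(t))=-\gamma|\varphi(t)|_\omega\quad\text{for a.a. }t.\tag{2.2}
$$

*Proof.* We have $y\in L^\infty(Q)$ and $\|y(t)\|\to0$. Under these conditions, [4, Theorems A.3 and A.4] applies to the equation $z'+Az+F'(y)z=h$, $z(0)=0$, and to its adjoint with zero limit at infinity. Both have unique solutions in $L^2(0,\infty;H^1(\Omega))\cap L^\infty(Q)$, which depend continuously on $h\in L^2(Q)\cap L^\infty(0,\infty;H)$.

Apply the implicit function theorem to the equation for $y_{u+v}-y$, as in [4, Theorem 2.2]. It shows that $v\mapsto J(u+v)$ is differentiable at $0$ in $L^2(0,\infty;L^2(\omega))\cap L^\infty(0,\infty;L^2(\omega))$, with derivative $(\varphi,v)_Q$. Choosing $v=(w-u)\chi_{(0,T)}$ with $w\in U_b$ gives the second relation in (2.2). Finally, $L\varphi\in L^2(Q)$ implies $\varphi\in X$. ∎

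A triple $(y,\varphi,u)$ with $u\in U_b$, $y=y_u\in L^2(Q)$, $\varphi\in X\cap L^\infty(Q)$ and (2.2) is called an *extremal*. Its *size* is

$$
\|y\|_Q+\|y\|_{L^\infty(Q)}+\|\varphi\|_X+\|\varphi\|_{L^\infty(Q)}.
$$

Time shifts of extremals are extremals of no larger size. By (2.1), (A.1) and

$$
\varphi(t)=\int_t^\infty e^{-(s-t)A}\,(y-F'(y)\varphi)(s)\,ds,
$$

the size tends to zero with $\|y\|_Q+\|y\|_{L^\infty(Q)}$. In view of (A.2), it tends to zero along the shifts of any extremal. It also tends to zero for the solutions of (P$_b$) as $\|y_0\|_\infty\to0$.

**Lemma 2.3.** *For an extremal, let $N=\{t:|\varphi(t)|_\omega=0\}$. Then $u(t)=-\gamma\chi_\omega\varphi(t)/|\varphi(t)|_\omega$ for a.a. $t\notin N$. For a.a. $t\in N$ we have $u(t)=0$ and $y(t)\in V$.*

*Proof.* The first claim follows from (2.2). For $t>0$, both $y$ and $\varphi$ belong locally to $H^1(H)\cap L^2(D(A))$, and $D(A)\subset H^2_{loc}(\Omega)$. Derivatives of Sobolev functions vanish a.e. on their zero sets. Hence $\varphi=0$ on $\omega\times N$ gives $y=0$ there, by (2.2). Then (1.1) gives $u=0$ there. ∎

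## 3 Linearization at the equilibrium

For two extremals $(y^i,\varphi^i,u^i)$, $i=1,2$, put $z=y^1-y^2$, $\psi=\varphi^1-\varphi^2$, $v=u^1-u^2$, and

$$
d(t)=\|z\|_{L^2(t,\infty;H)},\qquad p(t)=\|\psi\|_{L^2(t,\infty;H)},\qquad q(t)=-(v(t),\psi(t)).
$$

By (2.2), $q\ge0$. A single extremal is always paired with $(0,0,0)$, and then $q=\gamma|\varphi|_\omega$. If both sizes are at most $\varepsilon\le1$, then

$$
z'+Az=v+r_1,\qquad L\psi=z+r_2,\qquad |r_1|+|r_2|\le C\varepsilon(|z|+|\psi|).\tag{3.1}
$$

**Lemma 3.1.** *There is $\varepsilon_0>0$ such that, for extremals of size at most $\varepsilon\le\varepsilon_0$ and all $t\ge0$, $\tau>0$,*

$$
(1-C\varepsilon)\,d(t)^2+\int_t^\infty q\,ds\le(z(t),\psi(t)),\qquad C\varepsilon_0\le\tfrac12,\tag{3.2}
$$

$$
\|\psi(t+\cdot)\|_X\le2d(t),\qquad p(t)+\|\psi(t)\|\le Cd(t)\le C'\|z(t)\|,\tag{3.3}
$$

$$
d(t+\tau)\le2p(t)/\tau.\tag{3.4}
$$

*Each such extremal satisfies*

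$$
\|y'\|_{L^2(t+\tau,\infty;H)}\le\frac4\tau\|y\|_{L^2(t,\infty;H)},\qquad \|\varphi'\|_{L^\infty(t+\tau,\infty;H)}\le\frac C\tau\|y\|_{L^2(t,\infty;H)}.\tag{3.5}
$$

*If $f=0$, no smallness is needed and $C\varepsilon$ may be replaced by $0$ in* (3.2).

*Proof.* We may take $t=0$. From (2.1) and (3.1) we get $\|\psi\|_X\le2d(0)$ for small $\varepsilon$. Integrating

$$
\frac d{dt}(z,\psi)=-\|z\|^2-q+(r_1,\psi)-(z,r_2)
$$

gives (3.2), and the rest of (3.3) follows.

By (3.2), $d^2\le2\|z\|\|\psi\|$. Also $(d^{-2})'=\|z\|^2d^{-4}$ where $d>0$. If $d(\tau)>0$, the Cauchy–Schwarz inequality therefore yields

$$
\tau\le2\int_0^\tau\frac{\|z\|}{d^2}\,\|\psi\|\,dt\le\frac{2p(0)}{d(\tau)}.
$$

This is (3.4). Finally, pair an extremal with its shift by $h>0$. Then $p(0)\le h\|\varphi'\|_Q\le2h\|y\|_Q$. Use (3.4) and (3.3), divide by $h$, and let $h\to0$ to obtain (3.5). ∎

In particular, (P$_b$) has a unique solution for small $\|y_0\|_\infty$. Its adjoint state in $X$ is Lipschitz continuous with respect to $y_0$ in the norm of $H$.

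The next lemma is where the shape of the constraint is used.

**Lemma 3.2.** *Consider pairs of extremals with sizes at most $\varepsilon_k\to0$, numbers $\delta_k>0$, and a compact interval $I\subset(0,\infty)$. Assume that $\psi_k/\delta_k$ is bounded in $H^1(I;H)$ and converges to $\Psi$ in $C(I;H)$, and that $\int_Iq_k\,dt\le C\delta_k^2$. Then $\Psi=0$ in $\omega\times I$.*

*Proof.* Suppose not. Then $|\Psi|_\omega>c>0$ on an interval $I_0\subset I$. We shorten $I_0$ so that $\int_{I_0}\|\psi_k'\|dt\le c\delta_k/2$ for all $k$. For large $k$ we have $|\psi_k|_\omega\ge c\delta_k$ on $I_0$. We drop the index $k$ and study the scalar function

$$
g=|\varphi^1|_\omega-|\varphi^2|_\omega.
$$

*Step I: $g/\delta$ has mean tending to zero.* By (2.2),

$$
-(u^2,\psi)\le\gamma g\le-(u^1,\psi).
$$

The controls are bounded, and $u^i=(y^i)'+Ay^i+F(y^i)\to0$ in distributions. So they tend weakly to zero in $L^2(I;H)$. Since $\psi/\delta$ converges strongly, $\int_{I_0}g/\delta\,dt\to0$.

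*Step II: $|g|/\delta\to|\Psi|_\omega$.* If neither $|\varphi^i|_\omega$ vanishes, Lemma 2.3 gives

$$
\gamma^2(|\psi|_\omega^2-g^2)=|\varphi^1|_\omega|\varphi^2|_\omega|v|_\omega^2,\qquad q=\frac{|\varphi^1|_\omega+|\varphi^2|_\omega}{2\gamma}\,|v|_\omega^2.
$$

If one of them vanishes, then $|g|=|\psi|_\omega$. In both cases,

$$
0\le|\psi|_\omega^2-g^2\le C\varepsilon q,\qquad (|\psi|_\omega^2-g^2)^{1/2}\,|v|_\omega\le q.\tag{3.6}
$$

The first estimate shows that $|g|/\delta\to|\Psi|_\omega$ in $L^2(I_0)$. In particular, the measure of $D=\{t\in I_0:|g|\le c\delta/2\}$ tends to zero.

*Step III: $g$ cannot cross the strip $|g|\le c\delta/2$.* On $D$, neither $|\varphi^i|_\omega$ vanishes, and (3.6) gives $|v|_\omega\le Cq/\delta$. Moreover,

$$
\gamma g'=-(v,(\varphi^1)')-(u^2,\psi').
$$

By (3.5), $\|(\varphi^1)'\|\le C\varepsilon$ on $I$. Hence, for large $k$,

$$
\int_D|g'|\,dt\le\frac{C\varepsilon}\delta\int_Iq\,dt+\frac{c\delta}2<c\delta.
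$$

So either $g>-c\delta/2$ throughout $I_0$, or $g<c\delta/2$ throughout $I_0$. Thus $g$ has a fixed sign on $I_0\setminus D$. By Step II, $|\int_{I_0}g/\delta\,dt|\to\int_{I_0}|\Psi|_\omega dt>0$. This contradicts Step I. ∎

We now describe the limit equation. Let $X_0=\{\zeta\in X:\zeta=0\text{ in }\omega\times(0,\infty)\}$. Suppose that $\Psi\in L^2(Q)$, that its positive shifts lie in $X_0$, and that

$$
(L\Psi,L(\eta e))_Q=0\quad\text{for all }\eta\in C_c^\infty(0,\infty)\text{ and all eigenfunctions }e\text{ of }S.\tag{3.7}
$$

If $Se=\mu e$ and $c=(\Psi,e)$, then the mixed terms in (3.7) cancel, and (1.4) gives $c''=\mu^2c$. Since $c\in L^2(0,\infty)$, we conclude that

$$
\Psi(t)=\sum_je^{-\mu_jt}e_j,\qquad \hat p(t)^2:=\int_t^\infty\|\Psi\|^2ds=\sum_j\frac{\|e_j\|^2}{2\mu_j}e^{-2\mu_jt},\tag{3.8}
$$

where $Se_j=\mu_je_j$ and $e_j=0$ is allowed. We call such a function a *plate solution*. By the Cauchy–Schwarz inequality,

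$$
\hat p(t+1)^2\le\hat p(t)\,\hat p(t+2),\tag{3.9}
$$

with equality only if at most one $e_j$ is nonzero.

**Proposition 3.3.** *Consider pairs of extremals whose sizes tend to zero, and $\delta_k>0$ with $p_k(0)\le C\delta_k$. There are a subsequence and a plate solution $\Psi$ such that, for all $0<\tau<T<\infty$,*

$$
\psi_k/\delta_k\to\Psi\ \text{ in }L^2(\tau,\infty;H)\cap C([\tau,T];H),\qquad z_k/\delta_k\rightharpoonup L\Psi\ \text{ in }L^2(\tau,\infty;H).
$$

*Moreover, $\hat p(0)\le\liminf p_k(0)/\delta_k$.*

*Proof.* By (3.3) and (3.4), every positive shift of $\psi_k/\delta_k$ is bounded in $X$, and $p_k(T)\le C\delta_k/T$. Together with (3.1), this gives the stated convergences and the bound on $\hat p(0)$.

Averaging (3.2) over $t\in(\tau,2\tau)$ gives $\int_{2\tau}^\infty q_k\,dt\le C\delta_k^2/\tau^2$. Lemma 3.2 then shows that $\Psi$ vanishes on $\omega$. Test the first equation of (3.1) with $\eta e$. The control term disappears because $e\in V$, and the limit is (3.7). ∎

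For $h\in H$, define $\Psi_h\in X_0$ by

$$
(L\Psi_h,L\zeta)_Q=(h,\zeta(0))\qquad\forall\zeta\in X_0,\tag{3.10}
$$

and put $\Pi h=\Psi_h(0)$. Then $\Psi_h(t)=e^{-tS}\Pi h$ and $(\Pi h,h)=\|\Psi_h\|_X^2$. Testing with $e^{-t}\phi$, $\phi\in V$, shows that $\Psi_h\ne0$ whenever $h$ is not orthogonal to $V$. The map $h\mapsto\Psi_h$ is compact, because $\Pi$ is bounded from $H$ to $H^1(\Omega)$.

**Theorem 3.4.** *Let $y^i,\varphi^i$ be the optimal states and adjoint states of* (P$_b$) *for the data $y_0^i$, and let $h=y_0^1-y_0^2$. As $\|y_0^1\|_\infty+\|y_0^2\|_\infty\to0$,*

$$
\|y^1-y^2-L\Psi_h\|_Q+\|\varphi^1-\varphi^2-\Psi_h\|_X=o(\|h\|).
$$

*Proof.* Take sequences of distinct data tending to zero, and set $\delta_k=\|z_k(0)\|$. Along a subsequence, $z_k(0)/\delta_k\rightharpoonup h_*$ in $H$. By (3.3) and Proposition 3.3, we may also assume that $\psi_k/\delta_k\rightharpoonup\Psi\in X_0$ in $X$ and $z_k/\delta_k\rightharpoonup L\Psi$ in $L^2(Q)$.

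Testing (3.1) with $\zeta\in X_0$ gives $\Psi=\Psi_{h_*}$. Since $\psi_k(0)/\delta_k$ converges strongly in $H$, (3.2) yields

$$
\limsup\|z_k/\delta_k\|_Q^2\le(h_*,\Psi(0))=\|L\Psi\|_Q^2.
$$

So $z_k/\delta_k$ converges strongly in $L^2(Q)$, and by (3.1) so does $\psi_k/\delta_k$ in $X$. Compactness of $h\mapsto\Psi_h$ completes the proof. ∎

## 4 Decay rates of the optimal states

Let $E_j\subset L^\infty(\Omega)$ be the sum of the eigenspaces of $\mu_1,\dots,\mu_j$, and let $P_j$ be the orthogonal projection of $H$ onto $E_j$.

**Lemma 4.1.** *Let $\mu>0$ with $\mu\notin\{\mu_j\}$. For pairs of extremals of sufficiently small size, the condition $p(1)\ge e^{-\mu}p(0)>0$ implies*

$$
p(i+1)\ge e^{-\mu}p(i)\quad\text{for all integers }i\ge0.
$$

*If $\mu_j<\mu<\mu_{j+1}$, it also implies $P_j\psi(t)\ne0$ for all $t\ge1$.*

*Proof.* By shifting, it suffices to treat $i=1$ and $t\in[1,2]$. If the first claim fails, Proposition 3.3 with $\delta_k=p_k(0)$ gives a plate solution with

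$$
\hat p(0)\le1,\qquad\hat p(1)\ge e^{-\mu},\qquad\hat p(2)\le e^{-\mu}\hat p(1).
$$

Then $\hat p(1)^2\le\hat p(0)\hat p(2)\le e^{-\mu}\hat p(1)\le\hat p(1)^2$. Equality in (3.9) forces $\mu\in\{\mu_j\}$, a contradiction.

If the second claim fails, we obtain a plate solution with $\hat p(i)\ge e^{-\mu i}$ for all $i$, and with $P_j\Psi(t)=0$ for some $t\in[1,2]$. The latter gives $e_1=\dots=e_j=0$, so $\hat p(i)\le e^{-\mu_{j+1}i}$. This is again a contradiction. ∎

**Theorem 4.2.** *For every extremal, the limit*

$$
\sigma=-\lim_{t\to\infty}\frac1t\log\|y(t)\|
$$

*exists and belongs to $\{\mu_j\}\cup\{\infty\}$. If $\sigma<\infty$, then $|N\cap(i,i+1)|\to0$ as $i\to\infty$, and consequently*

$$
\lim_{T\to\infty}\frac1T\int_0^T|u(t)|_\omega^2\,dt=\gamma^2.
$$

*Proof. Step I: the exponent.* Use $\|y(t)\|^2\le2d(t)\|y'\|_{L^2(t,\infty;H)}$ together with (3.3)–(3.5). For large $t$, we get

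$$
c\,p(t)\le\|y(t)\|\le Cp(t-2).
$$

It is therefore enough to study $p$. If $p$ vanishes at some time, then $\sigma=\infty$. Otherwise put $\theta_i=p(i+1)/p(i)\in(0,1]$.

For each $\mu\notin\{\mu_j\}$, Lemma 4.1 shows that either $\theta_i\ge e^{-\mu}$ for all large $i$, or $\theta_i<e^{-\mu}$ for all large $i$. Hence $\theta_i$ converges to some $\theta$. If $\theta=0$, then $\sigma=\infty$. If $\theta>0$, every limit of $\varphi(i+\cdot)/p(i)$ given by Proposition 3.3 satisfies $\hat p(l)=\theta^l$ for $l=1,2,\dots$. By (3.9), it has the form

$$
\Psi(t)=e^{-\mu t}e,\qquad Se=\mu e,\quad e\ne0,\quad e^{-\mu}=\theta.\tag{4.1}
$$

Thus $\sigma=\mu\in\{\mu_j\}$.

*Step II: the constraint stays active.* Suppose that $\sigma<\infty$ and that $|N\cap(i+1,i+2)|\ge c>0$ along a subsequence. By (3.4) and (3.5), the functions $Y_i=y(i+\cdot)/p(i)$ are bounded in $H^1(1,2;H)$. Along a further subsequence they converge weakly there to $L\Psi=e^{-\mu t}(A+\mu)e$, with $\Psi$ as in (4.1).

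By Lemma 2.3, we can choose $s_i\in(1,2)$ such that $\|Y_i'(s_i)\|\le C$, $Y_i(s_i)\in V$, and the state equation holds at time $i+s_i$ with zero control. It follows that $\|AY_i(s_i)\|\le C$. We may assume $s_i\to s$, and then $Y_i(s_i)\rightharpoonup L\Psi(s)$ in $H$. Since $V$ is a closed subspace of $D(A)$, we conclude that $(A+\mu)e\in V$.

Therefore $\phi=(A-\mu)e$ also belongs to $V$. Using it in (1.4) gives $((A+\mu)\phi,\phi)=0$, so $Ae=\mu e$. But a solution of $-\Delta e+be=0$ with $b\in L^\infty(\Omega)$ that vanishes on a set of positive measure vanishes identically [7]. This contradicts $e\ne0$. The last assertion of the theorem now follows from Lemma 2.3. ∎

In the rest of this section, $\omega$ misses a ball. For small data, $\sigma(y_0)$ denotes the exponent of the unique optimal state. By the remarks after (3.10), $P_j\Pi$ is positive definite on $E_j$. Hence

$$
L^\infty(\Omega)=E_j\oplus W_j,\qquad W_j=\{w\in L^\infty(\Omega):P_j\Pi w=0\}.
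$$

Put $\mathcal C_\rho=\{e+w:e\in E_j,\ w\in W_j,\ \|e\|_\infty\le\rho,\ \|w\|_\infty\le\rho\}$.

**Theorem 4.3.** *Suppose that $\omega$ misses a ball. For all $j\ge1$ and $\kappa>0$, there are $\rho>0$ and a map $\Theta_j:W_j\cap\mathcal C_\rho\to E_j$ such that $\Theta_j(0)=0$, $\|\Theta_j(w)-\Theta_j(\tilde w)\|\le\kappa\|w-\tilde w\|$, and*

$$
\{y_0\in\mathcal C_\rho:\sigma(y_0)>\mu_j\}=\{w+\Theta_j(w):w\in W_j\cap\mathcal C_\rho\}.
$$

*Proof.* Fix $\mu\in(\mu_j,\mu_{j+1})$. Since $E_j$ is finite dimensional, we may decrease $\kappa$ so that $\|e\|>\kappa\|w\|$ whenever $e\in E_j\setminus\{0\}$ and $\|w\|_\infty\le\|e\|_\infty$.

*Step I: the Lipschitz property.* Let $h=e+w$ with $e\in E_j$, $w\in W_j$ and $\|e\|>\kappa\|w\|$. Then $\|P_j\Pi h\|=\|P_j\Pi e\|\ge c\|h\|$. By (3.8), the plate solution $\Psi_h$ satisfies

$$
\hat p(i+1)^2-e^{-2\mu}\hat p(i)^2\ge\big(c'e^{-2\mu_ji}-Ce^{-2\mu_{j+1}i}\big)\|h\|^2.
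$$

Fix an integer $i_0$ for which the bracket is positive. Let $\Lambda$ be the isomorphism $e^{-(i_0+1)S}P_j\Pi$ of $E_j$. By Theorem 3.4, if $\rho$ is small and two data in $\mathcal C_\rho$ differ by such an $h$, then

$$
p(i_0+1)>e^{-\mu}p(i_0),\qquad\|P_j\psi(i_0+1)-\Lambda e\|<\|\Lambda e\|.\tag{4.2}
$$

Lemma 4.1 gives $p(i)\ge c\,e^{-\mu i}$ for all $i$. Hence the two exponents cannot both be at least $\mu_{j+1}$. So the set $\{\sigma>\mu_j\}\cap\mathcal C_\rho$ is a $\kappa$-Lipschitz graph over a subset of $W_j$, and it contains $0$.

*Step II: the graph lies over every $w$.* Fix $w\in W_j\cap\mathcal C_\rho$. For $e\in E_j$ with $\|e\|_\infty\le\rho$, let $G_t(e)=P_j\varphi(t)$, where $\varphi$ is the adjoint state for the datum $e+w$. This map is continuous in $(t,e)$.

If $\|e\|_\infty=\rho$, then (4.2) applies to the pair of data $e+w$ and $0$. By Lemma 4.1, $G_t(e)\ne0$ for all $t\ge i_0+1$. By (4.2) again, $G_{i_0+1}$ has the same Brouwer degree as $\Lambda$. Therefore $G_t$ has a zero $e_t$ for every $t\ge i_0+1$.

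Let $e$ be a limit point of $e_t$ as $t\to\infty$. If $\sigma(e+w)\le\mu_j$, then $p(i+1)>e^{-\mu}p(i)$ for some $i$. By continuity, the same inequality holds for $e_t+w$ for some $t\ge i+1$. Lemma 4.1 then gives $G_t(e_t)\ne0$, a contradiction. Hence $\sigma(e+w)>\mu_j$. ∎

**Corollary 4.4.** *Suppose that $\omega$ misses a ball.*

(a) *On an open dense subset of a neighborhood of $0$ in $L^\infty(\Omega)$, we have $\sigma(y_0)=\mu_1$, and* (P) *has no solution.*

(b) *Every $\mu_j$ equals $\sigma(y_0)$ for some arbitrarily small $y_0$.*

(c) *Let $h\in L^\infty(\Omega)$ not be orthogonal to $V$. For instance, let $h$ not vanish a.e. in a ball missed by $\omega$. Then* (P) *has no solution for $y_0=sh$ and all small $s\ne0$. If $f=0$, the same holds for $y_0=h$ and all large $\gamma$.*

*Proof.* The graph of $\Theta_1$ is closed and has empty interior. So (a) follows from Theorems 2.1, 4.2 and 4.3.

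For (b) with $j\ge2$, choose a small nonzero $w\in E_j\cap W_{j-1}$. Then $y_0=w+\Theta_{j-1}(w)$ has $\sigma(y_0)>\mu_{j-1}$. It is a nonzero element of $E_j$, so it is not on the graph of $\Theta_j$. Thus $\sigma(y_0)=\mu_j$.

For (c), choose $j$ with $P_j\Pi h\ne0$ and write $h=e+w$, so that $e\ne0$. Choose $\kappa$ with $\|e\|>\kappa\|w\|$. Then $sh$ is not on the graph of $\Theta_j$, so $\sigma(sh)\le\mu_j$. The linear case follows by scaling. ∎

## 5 Finite time extinction

**Theorem 5.1.** *Assume* (1.5). *Then the state and the control of every extremal vanish after a finite time. In particular,* (P) *has a solution for every feasible $y_0$.*

*Proof.* After a shift, the size of the extremal is as small as we wish. The function

$$
\mathcal E(t)=d(t)^2+2\gamma\int_t^\infty|\varphi|_\omega\,ds
$$

is nonincreasing, and $\mathcal E\le2(y,\varphi)$ by (3.2). Hence $\int_t^\infty\mathcal E\,ds\le2d(t)p(t)$. For small $r$, (A.5) and (3.3) give

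$$
\begin{aligned}p(t)&\le Cr^2d(t)+Cm(r)^{-1/2}\Big(\sup_{s\ge t}\|\varphi(s)\|\int_t^\infty|\varphi|_\omega\,ds\Big)^{1/2}\\&\le C\mathcal E(t)^{1/2}\big(r^2+m(r)^{-1/2}\mathcal E(t)^{1/4}\big).\end{aligned}
$$

If $\mathcal E(t)\le r^8m(r)^2$, it follows that $\int_t^\infty\mathcal E\,ds\le C_1r^2\mathcal E(t)$. By monotonicity,

$$
\mathcal E(t+2C_1r^2)\le\tfrac12\mathcal E(t).\tag{5.1}
$$

Let $r_i=2^{-i}r_0$ with $r_0$ small, and let $\kappa_i=r_i^8m(r_i)^2<1$. We may assume that $\mathcal E(0)\le\kappa_0$. By (5.1), $\mathcal E$ passes from the level $\kappa_i$ to the level $\kappa_{i+1}$ in time at most $2C_1r_i^2(1+|\log_2\kappa_{i+1}|)$. Since $m$ is nondecreasing, (1.5) makes these times summable. So $\mathcal E$, and with it $y$ and $u$, vanishes after a finite time. ∎

Let (P$_T$) be the problem of minimizing $\frac12\int_0^T\|y_u\|^2dt$ under the same control constraint.

**Corollary 5.2.** *Assume* (1.5), *and let $y_0$ be feasible. There is $T^*$ such that, for every $T>T^*$, the solutions of* (P$_T$), *extended by zero, are exactly the solutions of* (P).

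*Proof.* Let $u_T$ solve (P$_T$), with state $y_T$. Its cost is at most $\inf\mathrm{(P)}$. By (A.2), for each small $\rho>0$ there is $t_0$, independent of $T>t_0$, such that $\|y_T(t_1)\|_\infty\le\rho$ for some $t_1\le t_0$. Comparison with the control switched off at $t_1$ gives $\|y_T\|_{L^2(t_1,T;H)}\le C\rho$, by (A.3). So the state and the adjoint state are small after $t_1$.

Extend both by zero beyond $T$. Since $\varphi_T(T)=0$, the estimates (3.2) and (3.3) used in Theorem 5.1 remain valid. That proof gives $y_T=0$ on $[T^*,T]$, with $T^*$ independent of $T$. Hence the extension of $u_T$ solves (P), and $\min(\mathrm P_T)=\min\mathrm{(P)}$. By this equality, every solution of (P) solves (P$_T$) and vanishes after $T$. ∎

To show that (1.5) is sharp, let $0\in\Omega$, $B_r=B_r(0)$ and $M(r)=|\omega\cap B_r|$. We say that $\omega$ *thins out at $0$* if $M(r)>0$ for all $r>0$ and, for every $\theta>0$,

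$$
\lim_{r\to0}\ \frac1{M(r)}\inf\big\{|\omega\cap B_{\theta r}(x)|:x\in\Omega,\ |x|\ge(1+\theta)r\big\}=\infty.\tag{5.2}
$$

Taking $\theta=1$ gives $M(r/4)\le m(r)\le M(r)$ for small $r$. Taking $|x|=(1+\theta)r$ gives $M(\lambda r)/M(r)\to0$ for every $\lambda<1$.

**Theorem 5.3.** *Let $f=0$, and let $\omega$ thin out at $0$. The following are equivalent:*

(i) *condition* (1.5) *holds;*

(ii) *for every $y_0$, the optimal state of* (P$_b$) *vanishes after a finite time;*

(iii) (P) *has a solution for every $y_0$.*

*Proof.* Every $y_0$ is feasible, and (P$_b$) has a unique solution by strict convexity in the state. Theorem 5.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. We assume that (1.5) fails and disprove (iii).

For $\delta>0$, define a length $R(\delta)$ by

$$
\delta=\gamma R^{5-n/2}M(R)^{1/2}.\tag{5.3}
$$

Then $R$ is increasing. As $\delta\to0$, we have $R(\delta)\to0$ and $R(c\delta)/R(\delta)\to1$ for every $c>0$.

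*Step I: rescaling.* Take extremals and numbers $\delta_k\to0$, and let $R_k=R(\delta_k)$. Define

$$
(\Phi_k,Y_k,U_k)(\xi,s)=\delta_k^{-1}R_k^{1+n/2}\,(\varphi_k,R_k^2y_k,R_k^4u_k)(R_k\xi,R_k^2s),
$$

extended by zero to $\xi\in\mathbb R^n$. These are extremals for the domain $\Omega/R_k$, the control set $\omega_k=\omega/R_k$, the operator $A_k=-\Delta+R_k^2a(R_k\xi)$, and the radius $\gamma_k=(R_k^n/M(R_k))^{1/2}$. Denote their functions $p$ and $d$ by $\tilde p_k$ and $\tilde d_k$, so that $\tilde p_k(s)=p_k(R_k^2s)/\delta_k$.

By (5.2), Lemma A.2 rescales to

$$
\|\Phi_k\|\le C\|A_k\Phi_k\|+C\gamma_k|\Phi_k|_{\omega_k},\tag{5.4}
$$

$$
\|\Phi_k\|_{L^2(|\xi|\ge1+\theta)}\le C\theta^\alpha\big(\|\Phi_k\|+\|A_k\Phi_k\|\big)+o(1)\,\gamma_k|\Phi_k|_{\omega_k}\tag{5.5}
$$

for each fixed $\theta\in(0,1]$. Put $b_k(s)=\sup_{s'\ge s}\|\Phi_k(s')\|$. From (2.1) and (5.4),

$$
b_k(s)^2\le2\tilde p_k(s)\tilde d_k(s),\qquad \tilde p_k(s)^2\le C\tilde d_k(s)^2+Cb_k(s)\,\gamma_k\!\int_s^\infty|\Phi_k|_{\omega_k}\,ds'.\tag{5.6}
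$$

Assume now that $\tilde p_k(0)\le C$. We claim that a subsequence of $\Phi_k$ converges in $L^2(\mathbb R^n\times(\tau,\infty))$, for every $\tau>0$, to a plate solution $\Psi$ of the unit ball. By this we mean (3.8) with $A=-\Delta$ and $V=H^2_0(B_1)$. Its frequencies are denoted by $\beta_j$.

Estimates (3.2), (3.4) and the first estimate in (3.5) hold here with absolute constants. They give

$$
\tilde d_k(s)\le C/s,\qquad\gamma_k\int_s^\infty|\Phi_k|_{\omega_k}\,ds'\le C/s^2.
$$

So (5.6) makes $\tilde p_k(s)$ uniformly small for large $s$. By (2.1) and interior regularity, $\Phi_k$ is bounded in $H^1(\tau,\infty;L^2(\mathbb R^n))\cap L^2(\tau,\infty;H^2(B_3))$. Integrate (5.5) over $(\tau,T)$, let $k\to\infty$, and then let $\theta\to0$. Since $b_k(\tau)$ is bounded, this shows that $\Phi_k\to0$ in $L^2$ outside every ball larger than $B_1$. Hence a subsequence converges strongly, and $\Psi(s)\in H^2_0(B_1)$ for a.a. $s$. For $\lambda<1$,

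$$
\|U_k(s)\|_{L^1(B_\lambda)}^2\le\gamma_k^2\,|\omega_k\cap B_\lambda|=M(\lambda R_k)/M(R_k)\to0.
$$

Testing the state equation with $C_c^\infty(B_1\times(0,\infty))$ and using density gives (3.7). This proves the claim. Moreover, $Y_k\rightharpoonup Z:=-\partial_s\Psi-\Delta\Psi$.

*Step II: choice of the initial state.* Fix $0\ne h\in C_c^\infty(B_1)$, and choose the data so that $Y_k(0)=h$. By (3.2),

$$
\tilde d_k(0)^2+\gamma_k\int_0^\infty|\Phi_k|_{\omega_k}\,ds\le\|h\|\,b_k(0).
$$

With (5.6), this gives $\tilde p_k(0)^2\le Cb_k(0)(1+b_k(0))$ and $b_k(0)^4\le Cb_k(0)^2(1+b_k(0))$. So $b_k(0)$, $\tilde p_k(0)$ and $\tilde d_k(0)$ are bounded, and Step I applies.

Testing with $\zeta\in C_c^\infty(B_1\times[0,\infty))$ gives $\iint Z(-\partial_s\zeta-\Delta\zeta)=(h,\zeta(0))$. Hence $\Psi\ne0$ and $\hat p(2)>0$. It follows that $p_k(0)$ is comparable to $\delta_k$, so $R(p_k(0))/R_k\to1$. Therefore there is $\beta>0$, $\beta\notin\{\beta_j\}$, such that for all large $k$ in the subsequence

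$$
p_k\big(R(p_k(0))^2\big)\ge e^{-\beta}p_k(0)>0.\tag{5.7}
$$

*Step III: the state never vanishes.* For an extremal, set $t_0=0$ and $t_{i+1}=t_i+R(p(t_i))^2$. If $p(0)$ is small enough, then $p(t_1)\ge e^{-\beta}p(0)>0$ implies $p(t_2)\ge e^{-\beta}p(t_1)$.

Indeed, apply Step I with $\delta_k=p_k(0)\to0$ to a sequence of counterexamples. The rescaled times $t_1$ and $t_2$ tend to $1$ and $2$. We obtain $\hat p(0)\le1$, $\hat p(1)\ge e^{-\beta}$ and $\hat p(2)\le e^{-\beta}\hat p(1)$. As in Lemma 4.1, this is impossible.

Fix an optimal extremal from (5.7) with $k$ large. By induction, $p(t_{i+1})\ge e^{-\beta}p(t_i)$ for all $i$. Using (5.3), we get for some $r_1>0$

$$
\begin{aligned}\lim_{i\to\infty}t_i&\ge\sum_{i\ge0}R\big(e^{-\beta i}p(0)\big)^2=\int_0^\infty2r\,\#\{i:R(e^{-\beta i}p(0))>r\}\,dr\\&\ge c\int_0^{r_1}r\,|\log M(r)|\,dr=\infty.\end{aligned}
$$

*Step IV: the control is not square integrable.* By Lemma 2.3 and $t_i\to\infty$, it suffices to show that the proportion of $N$ in $(t_{i+1},t_{i+2})$ stays away from $1$ for large $i$. Suppose that it tends to $1$ along a subsequence. Apply Step I to the shifts by $t_i$, with $\delta_i=p(t_i)\to0$. The limit satisfies $\hat p(1)\ge e^{-\beta}$.

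Let $\zeta\in C_c^\infty(\mathbb R^n\times(1,2))$. The function

$$
s\mapsto(U_i,\zeta)=(Y_i',\zeta)+(Y_i,A_i\zeta)
$$

is bounded in $L^2(1,2)$, by (3.5). It vanishes outside a set whose measure tends to zero, so its integral tends to zero. Thus $Z$ solves the heat equation in $\mathbb R^n\times(1,2)$.

Since $Z$ vanishes outside $B_1$, spatial analyticity gives $Z=0$ there. Then $\Psi$ solves the backward heat equation in $\mathbb R^n\times(1,2)$ and vanishes for the same reason. By (3.8), $\Psi\equiv0$, which contradicts $\hat p(1)>0$. So the unique solution of (P$_b$) is not square integrable, and (P) has no solution. ∎

**Example 5.4.** Let $0<w_{i+1}\le w_i/2$, and define

$$
\omega=\Omega\cap\bigcup_{i\ge1}\bigcup_{l\ge i}\{x:\ l/i^2<|x|<l/i^2+w_i\}.
$$

This set is open and dense, and its measure is at most $Cw_1$. If $i_r$ is the least integer greater than $1/r$, then for small $r$

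$$
c\,r^{n-1}w_{2i_r}\le M(r)\le Cr^{-2}w_{i_r}.
$$

For $x$ as in (5.2), the set $\Omega\cap B_{\theta r/2}(x)$ contains a ball of radius $c\theta r$ outside $B_{(1+\theta/2)r}$. Let $i$ be the least integer with $1/i\le(1+\theta/2)r$. The shells of index $i$ meet this ball in measure at least $c_\theta r^{n-1}w_i$. Since $w_i/w_{i_r}\ge2^{c_\theta/r}$, condition (5.2) holds.

For $f=0$, problem (P) is therefore solvable for all $y_0$ if and only if $\sum_ii^{-3}|\log w_i|<\infty$. If $w_i=\exp(-i^2/\log^bi)$ for large $i$, this happens exactly when $b>1$.

## 6 Appendix

The semigroup generated by $-A$ satisfies, for some $c>0$,

$$
\|e^{-tA}h\|_\infty\le\min\{1,Ce^{-ct}\}\|h\|_\infty,\qquad\|e^{-tA}h\|_\infty\le Ct^{-n/4}e^{-ct}\|h\|;\tag{A.1}
$$

see [15]. The same bounds hold for $-\Delta+a$.

**Lemma A.1.** *For $u\in U_b$, equation* (1.1) *has a unique solution, and $\|y_u\|_{L^\infty(Q)}\le\max\{\|y_0\|_\infty,M_f\}+C\gamma$. For $0<\tau\le1$, with $C$ depending on a bound for $\|y_0\|_\infty$,*

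$$
\|y_u(t)\|_\infty\le C\tau^{1-n/4}+\begin{cases}\|y_0\|_\infty,&t\le2\tau,\\ C\tau^{-1/2-n/4}\|y_u\|_{L^2(t-2\tau,t;H)},&t\ge2\tau.\end{cases}\tag{A.2}
$$

*If $u=0$ and $\|y_0\|_\infty$ is small, then*

$$
\|y_u(t)\|_\infty\le Ce^{-ct/2}\|y_0\|_\infty.\tag{A.3}
$$

*Proof.* Existence and uniqueness of a solution that is bounded on finite time intervals follow from [4, Theorem A.2], applied to $u\chi_{(0,T)}$.

Let $w$ solve $w'-\Delta w+aw=|u|$ with zero initial and Neumann data. By (A.1) and $n\le3$, we have $0\le w\le C\gamma$. By (1.2), the functions $\pm(\max\{\|y_0\|_\infty,M_f\}+w)$ are a supersolution and a subsolution. This proves the uniform bound.

Now $u-F(y_u)$ is bounded in $L^\infty(0,\infty;H)$. Duhamel's formula, started at $0$ or averaged over starting times in $(t-2\tau,t-\tau)$, gives (A.2). Finally, (A.3) is the principle of linearized stability, which applies by (A.1) and $|F(y)|\le Cy^2$ for $|y|\le1$. ∎

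**Lemma A.2.** *There are $\alpha,R_0,C>0$ with the following property. Let $G\subset\Omega$ be measurable, let $m_G(r)=\inf_{x\in G}|\omega\cap B_r(x)|>0$, and let $0<r\le R\le R_0$. Then every $\phi\in D(A)$ satisfies*

$$
\|\phi\|_{L^2(G)}\le C\Big(\frac rR\Big)^\alpha\big(\|\phi\|+R^2\|A\phi\|\big)+C\Big(\frac{r^n}{m_G(r)}\Big)^{1/2}|\phi|_\omega.\tag{A.4}
$$

*In particular, for small $r$ with $m(r)>0$,*

$$
\|\phi\|\le Cr^2\|A\phi\|+C\big(r^n/m(r)\big)^{1/2}|\phi|_\omega.\tag{A.5}
$$

*Proof.* We use the De Giorgi–Nash estimate [9, Theorem 8.24], which admits right hand sides in $L^2$ because $n\le3$. Near $\partial\Omega$, it is applied after bi-Lipschitz flattening and even reflection. After scaling, it gives for all $x\in\Omega$

$$
\operatorname*{osc}_{\Omega\cap B_r(x)}\phi\le C\Big(\frac rR\Big)^\alpha R^{-n/2}\Big(\|\phi\|_{L^2(\Omega\cap B_{CR}(x))}+R^2\|\Delta\phi\|_{L^2(\Omega\cap B_{CR}(x))}\Big).
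$$

For $x\in G$, the value $|\phi(x)|$ is at most this oscillation plus $m_G(r)^{-1/2}\|\phi\|_{L^2(\omega\cap B_r(x))}$. Square, integrate over $G$, and use Fubini's theorem and $\|\Delta\phi\|\le\|A\phi\|+C\|\phi\|$. This proves (A.4). For (A.5), take $G=\Omega$, let $R$ be a large fixed multiple of $r$, and absorb the term containing $\|\phi\|$. ∎
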